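\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\risk}{\mathsf{R}_\rho}
\newcommand{\RO}{\mathsf{RO}}
\newcommand{\MC}{\textsf{MON-CONJ}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Robustness Threshold of Read-Once Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourdeau, Kanade, Kwiatkowska and Worrell proved that, under log-Lipschitz distributions, polynomially many examples suffice to learn monotone conjunctions against an adversary who flips $O(\log n)$ bits at test time, and that this budget is optimal. Conjunctions are read-once formulas of depth one. We determine the optimal budget for read-once formulas of every depth. It remains $\Theta(\log n)$ at depth two, is $\Theta(\log n/\log\log n)$ at every larger constant depth, and decreases to $\Theta(\sqrt{\log n})$ when the depth is unrestricted. For the unrestricted class, the sample complexity against $\rho\le\sqrt n/2$ flips is $2^{\Theta(\rho\sqrt{\log n})}$ at constant accuracy, up to a polynomial factor in $n$. The upper bounds hold for all log-Lipschitz distributions, with polynomial-time learners for the product distributions among them. The lower bounds hold under the uniform distribution. For monotone conjunctions themselves, where the published upper and lower bounds are exponentially far apart, we determine the sample complexity up to a constant factor, jointly in the dimension, budget, accuracy and confidence.
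\end{abstract}

\section{Introduction}

A classifier that is accurate on random inputs may fail once those inputs are slightly perturbed~\cite{biggio,szegedy}. Gourdeau, Kanade, Kwiatkowska and Worrell~\cite{gkkw19} asked how much training data is needed to withstand such \emph{evasion attacks} on the boolean hypercube. In their \emph{exact-in-the-ball} model, a hypothesis succeeds on a test point only if it agrees with the target on the whole Hamming ball of radius $\rho$ around that point.

They showed that some assumption on the distribution is necessary, and they considered log-Lipschitz distributions, under which neighbouring points have comparable mass. Their main theorem says that monotone conjunctions then have polynomial sample complexity for $\rho=O(\log n)$, and that they do not for $\rho=\omega(\log n)$. In the terminology of~\cite{thesis}, the class has \emph{robustness threshold} $\log n$. They asked whether the result extends to other classes.

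We strengthen this theorem in two ways. We extend it from depth one to read-once formulas of arbitrary depth, with the same distributional assumption and with matching lower bounds. We also sharpen it, for conjunctions, to a formula for the sample complexity.

\subsection{Overview of Our Contributions}

\subsubsection*{Robust Learning of Read-Once Formulas}

A read-once formula is an AND/OR formula in which each variable occurs at most once, possibly negated. Corollary~\ref{cor:threshold} gives the following robustness thresholds.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Class & Threshold & Source\\
\hline
monotone conjunctions & $\log n$ & \cite{gkkw19}\\
read-once, depth $2$ & $\log n$ & this paper\\
read-once, constant depth $d\ge3$ & $\log n/\log\log n$ & this paper\\
read-once, any depth $d=d(n)\ge3$ & $\log n\,\big/\,\bigl(d\log(1+\sqrt{\log n}/d)\bigr)$ & this paper\\
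all read-once formulas & $\sqrt{\log n}$ & this paper\\
\hline
\end{tabular}
\end{center}

Up to the threshold, every consistent proper learner is robust. Beyond it, no learner with polynomially many examples is robust, even for monotone targets under the uniform distribution. Theorem~\ref{thm:main} also gives the rate at which the sample complexity grows past the threshold.

The upper bound has two ingredients. The first concerns a single read-once formula. We move a random point to a nearest satisfying assignment, breaking ties consistently, and show that this does not concentrate much mass on any small set. That is not enough by itself, because the region where two read-once formulas disagree need not be read-once. The second ingredient shows that agreement on a whole Hamming ball follows from agreement at $O(n^2)$ points, each of which lies within distance two of a nearest satisfying assignment of an auxiliary read-once formula.

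\subsubsection*{The Sample Complexity of Monotone Conjunctions}

Under the uniform distribution and at fixed accuracy, the proof in~\cite{gkkw19} gives a sample size that grows as $16^\rho$. The best published lower bound is $2^{(2-o(1))\rho}$~\cite{gkkw22}. We show that, for $n\ge C\rho^2$, the answer is
\[
\Theta\bigl(4^{\rho}\,2^{z\sqrt{2\rho}}\,\log(n/\delta)\bigr),
\]
where $z$ is the $(1-\eps)$-quantile of the standard normal law. Theorem~\ref{thm:conj} gives a constant-factor formula for every log-Lipschitz parameter $\alpha$, uniformly in $\eps$. The optimal base of the exponential is $\alpha^2(1+1/\alpha)^{1+\alpha}\le4\alpha^2$, compared with $(1+\alpha)^{2(1+\alpha)}$ in~\cite{gkkw19}. For a fixed budget, the dependence on the accuracy is $\eps^{-1}\log^\rho(1/\eps)$. For conjunctions, this supplies the lower bounds in terms of $\alpha$ and $\eps$ that were requested in~\cite{gkkw22}.

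\subsubsection*{Computational Efficiency}

Like the theorem of~\cite{gkkw19}, our thresholds concern sample complexity. Under log-Lipschitz product distributions, including the uniform distribution, we show that they are attained in polynomial time (Theorem~\ref{thm:time}).

\subsection{Related Work on Robustness Thresholds and Read-Once Formulas}

The closest work is the sequel to~\cite{gkkw19}. The journal version~\cite{gkkw21} extends the logarithmic upper bound to decision trees and to several classes of decision lists. The paper~\cite{gkkw22} proves it for $k$-decision lists with $k$ fixed, and Gourdeau's thesis~\cite{thesis} collects these results. They do not cover read-once DNF, which can have unbounded width and require exponentially large decision trees. The papers~\cite{gkkw21,gkkw22} ask whether every sample-efficient PAC learner is $\log n$-robust under the uniform distribution. Our lower bound shows that this fails already for monotone read-once formulas of depth three. Diochnos, Mahloujifar and Mahmoody~\cite{dmm18,dmm20} study the same risk through concentration of measure. Their sample lower bounds apply to budgets of order $\sqrt n$ and above.

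We use several ideas from the literature on read-once formulas. It is classical that such a formula is determined by the types of the lowest common ancestors of its leaves~\cite{gurvich}. Voronenko's method of \emph{relevance hypercubes} turns this fact into a test for equality on the whole cube; see~\cite{cv,chistikov}. Lemma~\ref{lem:local} is a version of that test for a Hamming ball. Our hard formulas iterate the tribes construction of Ben-Or and Linial~\cite{bl}, in the manner of amplification by read-once formulas~\cite{valiantmaj,boppana}, and we insert them into the two-target argument of~\cite{gkkw19}. Our polynomial-time learner calls Schapire's PAC learner~\cite{schapire} as a subroutine.

\section{Definition of Robust Learning}

Write $B_\rho(x)$ for the Hamming ball of integer radius $\rho$ around $x\in\cube$, and $x^{\oplus i}$ for $x$ with bit $i$ flipped. We identify a boolean function $F$ with its set of satisfying assignments, so $\dist(x,F)$ is the Hamming distance from $x$ to that set. The notions in the following three definitions are those used in~\cite{gkkw19}.

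\begin{definition}
The \emph{robust risk} of $h$ with respect to $c$ under a distribution $D$ is
\[
\risk(h,c)=\PP_{x\sim D}\bigl(\exists z\in B_\rho(x):h(z)\ne c(z)\bigr).
\]
\end{definition}

A union bound gives $\risk(c_1,c_2)\le\risk(h,c_1)+\risk(h,c_2)$.

\begin{definition}
For $\alpha\ge1$, a distribution $D$ is \emph{$\alpha$-log-Lipschitz} if $D(x)\le\alpha D(x^{\oplus i})$ for all $x$ and $i$.
\end{definition}

The case $\alpha=1$ is the uniform distribution. The property is preserved by taking marginals and by conditioning on the values of some coordinates. Consequently, given any other bits, a bit takes each value with probability at least $\eta:=1/(1+\alpha)$ (see the appendix of~\cite{gkkw19}). We regard $\alpha$ as a constant.

\begin{definition}
Let $m_\alpha(\mathcal C;n,\rho,\eps,\delta)$ be the least $m$ for which some learner has the following property. For every $c\in\mathcal C$ on $\cube$ and every $\alpha$-log-Lipschitz $D$, given $m$ independent labelled examples, it outputs $h$ with $\risk(h,c)<\eps$ with probability greater than $1-\delta$. The class is \emph{efficiently $\rho(n)$-robustly learnable} if this quantity is bounded by a polynomial in $n$, $1/\eps$ and $1/\delta$.
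\end{definition}

Learners may be randomized and improper. The quantity $m_\alpha$ is nondecreasing in $\alpha$ and in $\rho$.

A \emph{read-once formula} is a rooted tree whose internal nodes are AND and OR gates of fan-in at least two, and whose leaves are literals on distinct variables. Its depth is the largest number of gates on a path from the root to a leaf, and $\var(F)$ is its set of variables. The class $\RO_d$ consists of the two constants and the functions computed by read-once formulas of depth at most $d$. The depth may depend on $n$, and $d=n$ imposes no restriction. The class of monotone conjunctions is denoted by \MC.

\section{Read-Once Formulas}\label{sec:ro}

The cost of one bit flip is governed by the function
\[
\kappa_d(L)=d\ln\bigl(1+\sqrt L/d\bigr).
\]
It is nondecreasing in $d$ and $L$, and $\kappa_d(L)/d$ is nonincreasing in $d$. By concavity of the logarithm, for $a,d\ge1$,
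\begin{equation}\label{eq:kappa}
\kappa_d(aL)\le\sqrt a\,\kappa_d(L),\qquad
\min\{d,\sqrt L\}\ln2\le\kappa_d(L)\le\sqrt L,\qquad
\ln(1+L)\le2\kappa_d(L).
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,n_0>0$, and for each $\alpha\ge1$ a constant $C$, such that the following hold.
\begin{enumerate}
\item[(a)] If $d\ge3$, $n\ge n_0$ and $1\le\rho\le\sqrt n/2$, then
\[
m_1(\RO_d;n,\rho,\tfrac13,\tfrac13)\ge\exp\bigl(c_0\,\rho\,\kappa_d(\ln n)\bigr).
\]
This holds even if the target is known to be monotone.
\item[(b)] If $d,\rho\ge1$, $n\ge2$ and $0<\eps,\delta\le1/2$, then
\[
m_\alpha(\RO_d;n,\rho,\eps,\delta)\le\frac{n^4\ln(1/\delta)}{\eps}\,\exp\bigl(C\rho\,\kappa_d(\ln(n/\eps))\bigr).
\]
For $d\le2$ it is also at most $(n/\eps)^Ce^{C\rho}\ln(1/\delta)$. Both bounds are achieved by any learner that outputs a member of $\RO_d$ consistent with the sample.
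\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $\alpha\ge1$ and consider $\alpha$-log-Lipschitz distributions. For $d\in\{1,2\}$, the class $\RO_d$ is efficiently $\rho$-robustly learnable if and only if $\rho=O(\log n)$. For $d=d(n)\ge3$, it is so if and only if $\rho=O\bigl(\ln n/\kappa_d(\ln n)\bigr)$. In particular, the class of all read-once formulas is efficiently $\rho$-robustly learnable if and only if $\rho=O(\sqrt{\log n})$.
\end{corollary}

\begin{proof}
If $\rho\kappa_d(\ln n)\le a\ln n$, then $\rho\kappa_d(\ln(n/\eps))\le a\ln(n/\eps)$ by~\eqref{eq:kappa}. Sufficiency therefore follows from Theorem~\ref{thm:main}(b). For necessity, reduce the budget to $\min\{\rho,\lceil\ln^2n\rceil\}$. Then apply Theorem~\ref{thm:main}(a) if $d\ge3$. If $d\le2$, apply the lower bound $\Omega(4^\rho)$ for monotone conjunctions from Theorem~\ref{thm:conj} and Proposition~\ref{prop:M}(a).
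\end{proof}

\subsection{Non-Robust Learnability}

We need a small formula that is rarely satisfied, although most points are within one flip of satisfying it. We make no attempt to optimize constants.

\begin{lemma}\label{lem:gadget}
For all integers $\ell\ge1$ and $k\ge2^{12}$ there is a monotone read-once formula $G$ of depth at most $2\ell$, with at most $e^{2k^2\ell^2}$ variables, such that for uniform $x$,
\[
\PP(G(x)=1)\le k^{-\ell/2},\qquad \EE\max\{\dist(x,G)-1,0\}\le1/10.
\]
\end{lemma}

\begin{proof}
Let $G_0$ be a variable. Given $G_i$, put $q_i=\PP(G_i=1)$ and $\sigma_i=\PP(\dist(x,G_i)\le1)/q_i$, so that $\sigma_0=2$. Let $A_i$ be the AND of $k$ disjoint copies of $G_i$. As long as $\sigma_i\ge2$,
\[
\beta_i:=\PP(\dist(x,A_i)\le1)=q_i^k\bigl(1+k(\sigma_i-1)\bigr)\ge kq_i^k\sigma_i/2.
\]
Let $G_{i+1}$ be the OR of $a_i=\lceil1/\beta_i\rceil\le2/\beta_i$ disjoint copies of $A_i$. Then
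\[
\PP(\dist(x,G_{i+1})>1)=(1-\beta_i)^{a_i}\le1/e,\qquad q_{i+1}\le a_iq_i^k\le\frac4{k\sigma_i}.
\]
Hence $\sigma_{i+1}\ge k\sigma_i/8\ge2$, and $q_\ell\le1/\sigma_\ell\le\frac12(8/k)^\ell\le\frac12k^{-3\ell/4}$.

Every satisfying assignment of $G_i$ contains $k^i$ ones that force $G_i$ to be true, so it has at most $k^i$ falsifying neighbours. Thus $\sigma_i\le2k^i$. Since $\sigma_iq_i\ge1/2$, we get $q_i\ge k^{-(i+1)}$. For $i<\ell$, the step from $G_i$ to $G_{i+1}$ therefore multiplies the number of variables by
\[
ka_i\le2q_i^{-k}\le2k^{k\ell}\le e^{k^2\ell}.
\]
So $G_\ell$ has at most $e^{k^2\ell^2}$ variables.

Let $G$ be the OR of $\lambda=\lceil\ln(10k^\ell)\rceil$ disjoint copies of $G_\ell$, with the top gates merged. As $k^\ell\ge2^{12}$, we have $\lambda\le2k^{\ell/4}$. This gives the bounds on the size and on $\PP(G=1)$. Finally, $\dist(x,G)$ never exceeds $k^\ell$, and it exceeds $1$ with probability at most $e^{-\lambda}\le1/(10k^\ell)$.
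\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $s=\sqrt{\ln n}$ and
\[
\ell=\min\bigl\{\lfloor(d-1)/2\rfloor,\lfloor s/2^{13}\rfloor\bigr\},\qquad k=\lfloor s/(2\ell)\rfloor.
\]
For large $n$ we have $\ell\ge1$ and $k\ge2^{12}$, and the formula $G$ of Lemma~\ref{lem:gadget} has at most $\sqrt n$ variables. Let each of $c_1,c_2$ be the AND of $j=\lceil\rho/2\rceil$ copies of $G$, with all $2j$ copies on disjoint variables. Both lie in $\RO_d$, and both are true with the same probability $\mu\le k^{-\ell j/2}\le1/64$.

Distances add over the copies. If $\dist(x,c_1)>\rho$, then the amounts by which the $j$ distances exceed $1$ sum to at least $\rho+1-j\ge j$. By Markov's inequality this has probability at most $1/10$. Satisfying $c_1$ does not require changing the variables of $c_2$, so
\[
\risk(c_1,c_2)\ge\PP\bigl(\dist(x,c_1)\le\rho,\ c_2(x)=0\bigr)\ge\tfrac9{10}(1-\mu)\ge\tfrac23.
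\]
Every hypothesis thus has robust risk at least $1/3$ against one of the two targets.

If $m\le1/(6\mu)$, then with probability at least $2/3$ both targets label all $m$ examples $0$. The learner then fails with probability at least $1/3$ on one of the targets. The sample complexity is therefore at least $1/(6\mu)\ge\mu^{-1/2}\ge\exp(\rho\ell\ln k/8)$.

It remains to compare $\ell\ln k$ with $\kappa_d(\ln n)$. If $\ell=\lfloor(d-1)/2\rfloor$, then $d/4\le\ell\le d$, and $1+s/\ell\le k^2$ gives $\ell\ln k\ge\kappa_\ell(\ln n)/2\ge\kappa_d(\ln n)/8$. Otherwise $\ell\ln k\ge2^{-14}s\ge2^{-14}\kappa_d(\ln n)$.
\end{proof}

\subsection{Robust Learnability up to the Threshold}

Throughout this subsection $D$ is $\alpha$-log-Lipschitz. The upper bound follows from a comparison between robust risk and standard error.

\begin{theorem}\label{thm:compare}
For each $\alpha$ there is $C'$ such that, for $n\ge2$, $\rho\ge1$, $0<\eps\le1/2$ and $f,g\in\RO_d$,
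\[
\risk(f,g)\le\eps/2+n^2\,V\,D(f\ne g),\qquad V=\exp\bigl(C'\rho\,\kappa_d(\ln(n/\eps))\bigr).
\]
For $d\le2$ this also holds with $V=(n/\eps)^{C'}e^{C'\rho}$.
\end{theorem}

\paragraph{Nearest satisfying assignments.}
Let flipping coordinate $i$ cost $1+2^{-i}$. Distinct sets of coordinates have distinct costs, and a set with fewer elements is always cheaper. For a nonempty $F\subseteq\cube$, let $\pi_F(x)$ be the unique point of $F$ that is cheapest to reach from $x$. It is at Hamming distance $\dist(x,F)$ from $x$. Define
\[
O_F(z)=\{i:\pi_F(z^{\oplus i})=z\},\qquad r_F(z)=|O_F(z)|.
\]
The set $O_F(z)$ is empty if $z\notin F$. For a formula $F$, it is contained in $\var(F)$ and depends only on the values of those variables. We use three properties.
\begin{enumerate}
\item[(P1)] If $z=\pi_F(x)$ and $x_i\ne z_i$, then $i\in O_F(z)$. Indeed, $z^{\oplus i}$ lies on a cheapest route from $x$ to $z$. A point of $F$ cheaper than $z$ from $z^{\oplus i}$ would also be cheaper from $x$.
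\item[(P2)] If a read-once formula $F$ is the AND of $H_1,\dots,H_k$, then $\pi_F$ acts as $\pi_{H_j}$ on each $\var(H_j)$. Hence $O_F(z)=\bigcup_jO_{H_j}(z)$ for $z\in F$.
\item[(P3)] If $F$ is the OR of $H_1,\dots,H_k$, then $\pi_F(x)=\pi_{H_j}(x)$ for some $j$. Moreover $O_F(z)\subseteq O_{H_j}(z)$ whenever $z\in H_j$, because $H_j\subseteq F$.
\end{enumerate}

By (P1), few nearby points are sent to $z$ unless $r_F(z)$ is large. To control $r_F$, associate with each formula $H$ the weight
\[
Y_H(x)=\begin{cases}1+r_H(x)/(2\alpha)&\text{if }H(x)=1,\\ 1/2&\text{if }H(x)=0.\end{cases}
\]
For a read-once formula $G$ and $i\in\var(G)$, consider the AND gates on the path from the root of $G$ to leaf $i$. Let $\sib(G,i)$ be the set of their children that are off this path. These formulas have pairwise disjoint variables.

For the next four lemmas, fix a read-once formula $F$ of depth at most $d$ and a real $L\ge1$. Call $x$ \emph{typical} if $\prod_{H\in\sib(G,i)}Y_H(x)\le e^L$ for every subformula $G$ of $F$ and every $i\in\var(G)$. If $x$ is typical and exactly $u$ members of $\sib(G,i)$ are false at $x$, then
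\begin{equation}\label{eq:typical}
\sum_{H\in\sib(G,i)}\ln\Bigl(1+\frac{r_H(x)}{2\alpha}\Bigr)\le L+u.
\end{equation}

\begin{lemma}\label{lem:typical}
A point $x\sim D$ is typical with probability at least $1-n^2e^{-L}$.
\end{lemma}

\begin{proof}
Condition on all coordinates outside $\var(H)$. The map $(z,i)\mapsto z^{\oplus i}$, defined for $i\in O_H(z)$, is injective because $z=\pi_H(z^{\oplus i})$. Its values falsify $H$, and $D(z)\le\alpha D(z^{\oplus i})$. Under the conditional distribution we therefore have $\EE\,r_H\le\alpha\,\PP(H=0)$, and hence $\EE\,Y_H\le1$.

Each $Y_H$ depends only on $\var(H)$. Removing one factor at a time gives $\EE\prod_{H\in\sib(G,i)}Y_H\le1$. Apply Markov's inequality and a union bound over the at most $n^2$ pairs $(G,i)$.
\end{proof}

The function $\kappa_d$ arises in the next lemma.

\begin{lemma}\label{lem:heavy}
If $x$ is typical, then $r_G(x)\le B:=\exp\bigl(6\kappa_d(4\alpha L)\bigr)$ for every subformula $G$ of $F$.
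\end{lemma}

\begin{proof}
Assume that $O=O_G(x)$ is nonempty. For subformulas $H$ of $G$, put $s(H)=|O\cap\var(H)|$. Applying (P2) and (P3) from the root downwards shows that, whenever $s(H)>0$, we have $H(x)=1$ and $O\cap\var(H)\subseteq O_H(x)$. If such an $H$ is an OR gate, exactly one of its children has $s>0$. If it is an AND gate, all its children are true.

Descend from $G$, always to a child with the largest value of $s$, until a leaf $i$ is reached. Let $s_1\le\dots\le s_a$ be the values of $s$ at the AND gates of this path, from the bottom up, and put $s_0=1$. Then $a\le d$ and $s_a=|O|$. All members of $\sib(G,i)$ are true, so~\eqref{eq:typical} and Bernoulli's inequality give
\[
\sum_{H\in\sib(G,i)}\ln(1+s(H))\le2\alpha L.
\]
At the $j$th AND gate, the children off the path have $s(H)\le s_{j-1}$, and their values sum to $s_j-s_{j-1}$. By concavity they contribute at least $(s_j/s_{j-1}-1)\ln(1+s_{j-1})$ to this sum. Put $v_j=\ln s_j$ and $\Delta_j=v_j-v_{j-1}$. Since $\ln(1+s)\ge\ln(2\sqrt s)\ge(1+\ln s)/2$, we obtain
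\begin{equation}\label{eq:heavy}
\sum_{j=1}^a(e^{\Delta_j}-1)(1+v_{j-1})\le A:=4\alpha L.
\end{equation}

Suppose first that $d\ge\sqrt A$. The $j$th term of~\eqref{eq:heavy} is at least $\Delta_j^2/2+\Delta_jv_{j-1}=(v_j^2-v_{j-1}^2)/2$. Hence $v_a\le\sqrt{2A}\le6\kappa_d(A)$ by~\eqref{eq:kappa}.

Now suppose that $d<\sqrt A$, so that $d\le2\kappa_d(A)$. We are done if $v_a<d$. Otherwise let $b$ be the first index with $v_b\ge d$. By~\eqref{eq:heavy}, $\Delta_b\le\ln(1+A)$ and $\sum_{j>b}(e^{\Delta_j}-1)\le A/d$. Pad the last sum with zeros to have $d$ terms. Jensen's inequality then gives $\sum_{j>b}\Delta_j\le d\ln(1+A/d^2)$. Therefore
\[
v_a\le d+\ln(1+A)+d\ln(1+A/d^2),
\]
and each of the three terms is at most $2\kappa_d(A)$.
\end{proof}

The point $\pi_F(x)$ need not be typical even when $x$ is. Nevertheless, $r_F$ at that point is at most linear in the distance travelled.

\begin{lemma}\label{lem:linear}
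Let $K=4\alpha BL$. If $x$ is typical, $G$ is a subformula of $F$ and $t=\dist(x,G)\ge1$, then $r_G(\pi_G(x))\le(2t-1)K$. If $G$ is a read-once CNF, then also $r_G(\pi_G(x))\le4\alpha(L+t)$.
\end{lemma}

\begin{proof}
We use induction on $t$. Let $z=\pi_G(x)$ and choose $i$ with $z_i\ne x_i$. Apply (P2) and (P3) along the path to $i$. This shows that $z$ agrees with $\pi_H(x)$ on $\var(H)$ for every $H\in\sib(G,i)$, and that
\[
\sum_{H\in\sib(G,i)}\dist(x,H)=t-1,\qquad r_G(z)\le1+\sum_{H\in\sib(G,i)}r_H(\pi_H(x)).
\]
Let $u\le t-1$ be the number of these $H$ that are false at $x$. By induction they contribute at most $(2(t-1)-u)K$ to the last sum.

For the remaining $H$ we have $\pi_H(x)=x$. Since $\ln(1+1/(2\alpha))\ge1/(3\alpha)$, inequality~\eqref{eq:typical} shows that at most $3\alpha(L+u)$ of them have $r_H(x)>0$. By Lemma~\ref{lem:heavy},
\[
r_G(z)\le1+3\alpha B(L+u)+(2t-2-u)K\le(2t-1)K.
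\]
In a CNF, each $H$ is a clause, so $r_H\le1$ everywhere. The same count gives $r_G(z)\le1+u+3\alpha(L+u)\le4\alpha(L+t)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
For every $E\subseteq\cube$ and every integer $t\ge1$,
\[
\PP_{x\sim D}\bigl(\dist(x,F)\le t,\ \pi_F(x)\in E\bigr)\le n^2e^{-L}+(2e\alpha K)^t\,D(E).
\]
If $F$ is a read-once CNF, the factor $(2e\alpha K)^t$ may be replaced by $(4e\alpha^2)^te^L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:typical}, it suffices to consider typical points. Fix $z\in E$, and consider the typical $x\in B_t(z)$ with $\pi_F(x)=z$. If there is such an $x$ other than $z$, then $r_F(z)\le r:=2tK$ by Lemma~\ref{lem:linear}. By (P1), each such $x$ arises from $z$ by flipping at most $t$ coordinates of $O_F(z)$. So there are at most $(er/t)^t$ of them, each of mass at most $\alpha^tD(z)$. Now sum over $z$. For a CNF, take $r=4\alpha(L+t)$ and use $(1+L/t)^t\le e^L$.
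\end{proof}

\paragraph{Testing agreement on a ball.}
For a set $U$ of one or two coordinates, let $Q_U(y)$ be the edge or square obtained from $y$ by varying the coordinates in $U$. Let $\Rel_U(f)$ be the set of $y$ such that the restriction of $f$ to $Q_U(y)$ depends on every coordinate in $U$.

Let $f$ be a read-once formula. If $U\not\subseteq\var(f)$, then $\Rel_U(f)$ is empty. Otherwise, a \emph{side formula} of $U$ is a subformula that contains no variable of $U$ but whose parent does. Its \emph{neutral value} is $1$ if the parent is an AND gate and $0$ if it is an OR gate. Then
\begin{equation}\label{eq:side}
y\in\Rel_U(f)\iff\text{every side formula of $U$ takes its neutral value at $y$.}
\end{equation}
Indeed, a non-neutral side formula makes its parent constant on $Q_U(y)$, and so makes some variable of $U$ irrelevant. If all side formulas are neutral, then $f$ restricts to the literal of $i$ when $U=\{i\}$. When $U=\{i,j\}$, it restricts to the two literals joined by the gate at their lowest common ancestor.

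The side formulas of $U$ have disjoint variables and depth less than that of $f$. So for $f\in\RO_d$, the set $\Rel_U(f)$ belongs to $\RO_d$. For $d\le2$ it is constant or a read-once CNF.

Let $\Gamma(f)$ be the graph on $\var(f)$ in which two variables are adjacent when their lowest common ancestor is an AND gate. OR gates produce disjoint unions of such graphs, and AND gates produce joins. By induction, $f$ is true exactly when all the literals of some maximal clique are true. Thus the literals and $\Gamma(f)$ determine the function~\cite{gurvich}.

\begin{lemma}\label{lem:local}
Let $f,g\in\RO_d$ and suppose that $f(x)=g(x)$. Suppose also that $f$ and $g$ agree on $Q_U(\pi_{\Rel_U(\varphi)}(x))$ for every $\varphi\in\{f,g\}$ and every $U$ of size one or two with $\dist(x,\Rel_U(\varphi))\le2\rho$. Then $f$ and $g$ agree on $B_\rho(x)$.
\end{lemma}

\begin{proof}
Let $I_\varphi=\{i:\dist(x,\Rel_{\{i\}}(\varphi))\le\rho\}$. If $i\in I_f$, then by hypothesis $\pi_{\Rel_{\{i\}}(f)}(x)$ lies in $\Rel_{\{i\}}(g)$, so $i\in I_g$. By symmetry $I_f=I_g=:I$. Let $\varphi'$ be obtained from $\varphi$ by fixing the coordinates outside $I$ to their values in $x$.

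\emph{Step 1: $\varphi=\varphi'$ on $B_\rho(x)$.} Given $z\in B_\rho(x)$, reset its coordinates outside $I$ to those of $x$, one at a time. Every intermediate point lies in $B_\rho(x)$, so no step changes $\varphi$, by the definition of $I$.

\emph{Step 2: $\varphi'$ depends on every $i\in I$.} Let $y$ be a point of $\Rel_{\{i\}}(\varphi)$ nearest to $x$. Then $y_i=x_i$. Suppose that $y_j\ne x_j$. By minimality, $y^{\oplus j}\notin\Rel_{\{i\}}(\varphi)$. So $\varphi$ changes along exactly one of the two $i$-edges of the square $Q_{\{i,j\}}(y)$. It therefore changes along one of the two $j$-edges. These contain $y^{\oplus j}$ and $(y^{\oplus j})^{\oplus i}$ respectively, and both points lie in $B_\rho(x)$. Hence $j\in I$. Thus $y$ agrees with $x$ outside $I$, and it witnesses that $\varphi'$ depends on $i$.

\emph{Step 3: $f'=g'$.} If $I$ is empty, both equal the constant $f(x)$. Otherwise, substitute the constants into a formula for $\varphi$ and simplify. By Step 2, every leaf in $I$ survives. The resulting formula for $\varphi'$ has the same literals as $\varphi$ on $I$, and its graph is the subgraph of $\Gamma(\varphi)$ induced by $I$.

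The hypothesis for $U=\{i\}$ shows that each $i\in I$ has the same sign in $f$ and in $g$. Now take distinct $i,j\in I$. Every side formula of $\{i,j\}$ is a side formula of $\{i\}$ or of $\{j\}$. Distances add over the conditions in~\eqref{eq:side}, so
\[
\dist(x,\Rel_{\{i,j\}}(f))\le\dist(x,\Rel_{\{i\}}(f))+\dist(x,\Rel_{\{j\}}(f))\le2\rho.
\]
Thus $f$ and $g$ agree on a square on which they depend on both $i$ and $j$. The restriction to this square determines the gate at the lowest common ancestor. So $f'$ and $g'$ have the same literals and the same graph, and they are equal. Step 1 completes the proof.
\end{proof}

We can now combine the two ingredients.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $E=\{f\ne g\}$ and $E_U=\{y:Q_U(y)\cap E\ne\emptyset\}$. Then $D(E_U)\le(1+\alpha)^2D(E)$. By Lemma~\ref{lem:local},
\[
\risk(f,g)\le D(E)+\sum_{\varphi,U}\PP\bigl(\dist(x,\Rel_U(\varphi))\le2\rho,\ \pi_{\Rel_U(\varphi)}(x)\in E_U\bigr),
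\]
where the sum is over the at most $2n^2$ pairs with $\Rel_U(\varphi)\ne\emptyset$. Apply Lemma~\ref{lem:transfer} to each term, with $t=2\rho$ and $L=\ln(4n^4/\eps)$. (Its conclusion is trivial when $\Rel_U(\varphi)$ is the whole cube.) This gives
\[
\risk(f,g)\le\eps/2+\bigl(1+2n^2(1+\alpha)^2(2e\alpha K)^{2\rho}\bigr)D(E).
\]
We have $L\le5\ln(n/\eps)$, so~\eqref{eq:kappa} yields $\ln(2e\alpha K)=O_\alpha\bigl(\kappa_d(\ln(n/\eps))\bigr)$. Since $\kappa_d(\ln(n/\eps))\ge\ln2$, the remaining constants can be absorbed into $C'$. For $d\le2$, use the CNF bound of Lemma~\ref{lem:transfer} instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\gamma=\eps/(4n^2V)$. A read-once formula is a labelled tree with fewer than $2n$ nodes, so $|\RO_d|=e^{O(n\ln n)}$. By Occam's razor~\cite{occam}, $O\bigl((n\ln n+\ln(1/\delta))/\gamma\bigr)$ examples ensure, with probability greater than $1-\delta$, that every consistent member of $\RO_d$ has standard error at most $\gamma$. By Theorem~\ref{thm:compare}, its robust risk is at most $3\eps/4$.
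\end{proof}

\section{Monotone Conjunctions}\label{sec:conj}

For conjunctions we can identify the worst distributions exactly. Let $N(v)$ be the number of zeros of $v\in\{0,1\}^l$. For real $r\in[0,l]$, define the \emph{tent distribution}
\[
T_{l,r}(v)=\frac{\alpha^{\min\{N(v),\,2r-N(v)\}}}{Z(l,r)},\qquad
Z(l,r)=\sum_{j=0}^l\binom lj\alpha^{\min\{j,\,2r-j\}}.
\]
It is $\alpha$-log-Lipschitz and gives mass $1/Z(l,r)$ to the all-ones point $1^l$. Put
\[
M_\alpha(\rho,\eps)=\max\bigl\{Z(l,r):l\ge1,\ 0\le r\le l,\ T_{l,r}(N\le\rho)\ge\eps\bigr\}.
\]
Under any $\alpha$-log-Lipschitz distribution, $N$ stochastically dominates $\Bin(l,\eta)$. Every feasible pair $(l,r)$ therefore satisfies
\begin{equation}\label{eq:length}
\eps\le\PP(\Bin(l,\eta)\le\rho)\le2^\rho(1-\eta/2)^l,\qquad\text{and so}\qquad l\le2(1+\alpha)\bigl(\rho+\ln(1/\eps)\bigr).
\end{equation}
In particular, the maximum is attained.

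\begin{theorem}\label{thm:conj}
For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. Let $\rho\ge1$, $0<\eps\le1/2$, $0<\delta\le1/4$ and $n\ge1600(1+\alpha)^2(\rho+\ln(1/\eps))^2$. With $M=M_\alpha(\rho,\eps)$,
\[
c_\alpha M\ln(n/\delta)\le m_\alpha(\MC;n,\rho,\eps,\delta)\le\bigl\lceil(1+\alpha)M\ln(n/\delta)\bigr\rceil.
\]
The lower bound holds even if the learner knows the distribution. The upper bound holds for all $n$ and is achieved by the elimination algorithm.
\end{theorem}

\begin{proposition}\label{prop:M}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] For fixed $\eps$, $M_1(\rho,\eps)=\Theta\bigl(4^\rho2^{z\sqrt{2\rho}}\bigr)$, where $z$ is the standard normal $(1-\eps)$-quantile.
\item[(b)] For fixed $\alpha$ and $\eps$, $M_\alpha(\rho,\eps)=\bigl(\alpha^2(1+1/\alpha)^{1+\alpha}\bigr)^{\rho+O(\sqrt\rho)}$.
\item[(c)] For fixed $\alpha$ and $\rho$, $M_\alpha(\rho,\eps)=\Theta\bigl(\eps^{-1}\ln^\rho(1/\eps)\bigr)$.
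\end{enumerate}
\end{proposition}

Part (a) shows that halving $\eps$ multiplies the sample complexity by $2^{\Omega(\sqrt\rho)}$. A two-target argument loses a factor of two in $\eps$, so the lower bound needs a different method. We give it in Appendix~\ref{app:lower}, and prove Proposition~\ref{prop:M} in Appendix~\ref{app:M}. The upper bound rests on the following extremal property of tents.

\begin{lemma}\label{lem:tent}
If $P$ is $\alpha$-log-Lipschitz on $\{0,1\}^l$ and $P(N\le\rho)\ge\eps$, then $P(1^l)\ge1/M_\alpha(\rho,\eps)$.
\end{lemma}

\begin{proof}
Let $w_j$ be the average mass of a point with $j$ zeros. Averaging over the edges between consecutive layers gives $1/\alpha\le w_{j+1}/w_j\le\alpha$. Hence $1/w_0$ lies between $(1+1/\alpha)^l=Z(l,0)$ and $(1+\alpha)^l=Z(l,l)$. Choose $r$ with $Z(l,r)=1/w_0$, and let $\tau_j$ be the mass under $T_{l,r}$ of a point with $j$ zeros.

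For $j\le r$ we have $w_j\le\alpha^jw_0=\tau_j$. For $j>r$ we have $\tau_{j+1}=\tau_j/\alpha$, so $w_j/\tau_j$ is nondecreasing in this range. Thus $w_j-\tau_j$ is nonpositive on an initial segment and positive afterwards. Since $\sum_j\binom lj(w_j-\tau_j)=0$, all partial sums are nonpositive. So $T_{l,r}(N\le\rho)\ge P(N\le\rho)\ge\eps$, and hence $1/w_0\le M_\alpha(\rho,\eps)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:conj}]
The elimination algorithm~\cite{valiant} outputs the conjunction $h$ of all variables that equal $1$ in every positive example. Thus $h\le c$ pointwise, and $\risk(h,c)\le\PP(\dist(x,c)\le\rho)$. We are done if this probability is below $\eps$.

Otherwise $D(c=1)\ge1/M$. This is trivial for the empty conjunction, and in general it is Lemma~\ref{lem:tent} applied to the marginal on $\var(c)$. Each example then eliminates a given variable outside $\var(c)$ with probability at least $\eta/M$. Hence $\PP(h\ne c)\le n(1-\eta/M)^m<\delta$.
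\end{proof}

\section{Computational Efficiency of Robust Learning}

\begin{theorem}\label{thm:time}
Fix $\alpha\ge1$, and let $d$ and $\rho$ satisfy the condition of Corollary~\ref{cor:threshold}. Under $\alpha$-log-Lipschitz product distributions, $\RO_d$ is $\rho$-robustly learnable from random examples in time polynomial in $n$, $1/\eps$ and $1/\delta$.
\end{theorem}

We use the following result of Schapire~\cite{schapire}. For every read-once formula $f$ and every product distribution $D$, an algorithm running in time polynomial in $n$, $1/\xi$ and $1/\delta$ finds from random examples, with probability at least $1-\delta$, an efficiently evaluable $h$ with $D(h\ne f)\le\xi$. Theorem~\ref{thm:compare} requires a hypothesis in $\RO_d$, so we convert $h$ into one.

\begin{proof}
Let $f$ be the target. Put $\gamma=\eps/(4n^2V)$, which is inverse polynomial, and $\tau=\gamma/(2n)$. By Theorem~\ref{thm:compare}, it suffices to find a restriction $g$ of $f$ with $D(f\ne g)\le\gamma$. We regard restrictions as functions on $\cube$. Obtain $h$ as above, with failure probability $\delta/5$ and an inverse polynomial $\xi$ that is small enough for the inequalities below.

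Call $D(\Rel_{\{i\}}(\varphi))$ the \emph{influence} of $i$ on $\varphi$. Repeat the following step. Using fresh examples, estimate to within $\tau/4$ the influence of each free variable on the current restriction of $h$. If some estimate is at most $\tau$, fix that variable to its value in a fresh example. If there is none, stop. Polynomially many examples make all the estimates accurate, except with probability $\delta/5$.

Let $f_t,h_t$ be the restrictions after $t$ steps. Since $D$ is a product distribution, $D(f_t\ne h_t)$ is a nonnegative martingale. So it stays at most $\sqrt\xi$, except with probability $\sqrt\xi\le\delta/5$. In that case, the influences on $f_t$ and on $h_t$ differ by at most $(1+\alpha)\sqrt\xi\le\tau/4$. Each step therefore changes $f_t$ on a set of mass at most $3\tau/2$, and the final restriction $g$ of $f$ satisfies $D(f\ne g)\le\gamma$. Moreover, every free variable has influence at least $\tau/2$ on $g$.

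By~\eqref{eq:side} and independence, any two free variables $i,j$ satisfy
\[
D(\Rel_{\{i,j\}}(g))\ge D(\Rel_{\{i\}}(g))\,D(\Rel_{\{j\}}(g))\ge\tau^2/4.
\]
Draw $q=O(\tau^{-2}\ln(n/\delta))$ further points. Except with probability $\delta/5$, they meet $\Rel_U(g)$ for every set $U$ of one or two free variables. Except with probability $q(1+\alpha n)^2\sqrt\xi<\delta/5$, the final restriction of $h$ equals $g$ on the balls of radius two around these points.

Evaluating it on those balls reveals the literals of $g$ and the graph $\Gamma(g)$, or the constant $g$ if no variable is free. We recover a formula recursively. If the graph is disconnected, take the OR over its components. Otherwise, take the AND over the components of its complement.
\end{proof}

\section{Conclusion}

The logarithmic robustness threshold of monotone conjunctions extends to read-once formulas of depth two and fails at depth three. Further depth lowers the threshold until it reaches $\sqrt{\log n}$, which happens at depth about $\sqrt{\log n}$. For conjunctions, the elimination algorithm has optimal robust sample complexity up to a constant factor.

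Two questions remain. For $d\ge3$ we determine the exponent in the sample complexity only up to a constant factor, and we do not know the analogue of the tent distributions. Also, our polynomial-time learner relies on independence, whereas the sample bounds do not. We leave open which dependent log-Lipschitz distributions allow these thresholds to be reached in polynomial time.

\begin{thebibliography}{99}
\small
\bibitem{bl} M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. \emph{FOCS}, 1985.
\bibitem{biggio} B. Biggio et al. Evasion attacks against machine learning at test time. \emph{ECML PKDD}, 2013.
\bibitem{occam} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. \emph{Information Processing Letters} 24, 1987.
\bibitem{boppana} R. Boppana. Amplification of probabilistic Boolean formulas. \emph{FOCS}, 1985.
\bibitem{chistikov} D. Chistikov. Checking tests for read-once functions over arbitrary bases. arXiv:1203.0631, 2012.
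\bibitem{cv} D. Chistikov and A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073, 2010.
\bibitem{dmm18} D. Diochnos, S. Mahloujifar and M. Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. \emph{NeurIPS}, 2018.
\bibitem{dmm20} D. Diochnos, S. Mahloujifar and M. Mahmoody. Lower bounds for adversarially robust PAC learning under evasion and hybrid attacks. \emph{ICMLA}, 2020.
\bibitem{thesis} P. Gourdeau. \emph{Sample Complexity of Robust Learning against Evasion Attacks}. DPhil thesis, University of Oxford, 2023. arXiv:2308.12054.
\bibitem{gkkw19} P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. On the hardness of robust classification. \emph{NeurIPS}, 2019. arXiv:1909.05822.
\bibitem{gkkw21} P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. On the hardness of robust classification. \emph{JMLR} 22(273):1--29, 2021.
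\bibitem{gkkw22} P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. Sample complexity bounds for robustly learning decision lists against evasion attacks. \emph{IJCAI}, 2022. arXiv:2205.06127.
\bibitem{gurvich} V. Gurvich. On repetition-free Boolean functions. \emph{Uspekhi Matematicheskikh Nauk} 32, 1977.
\bibitem{schapire} R. Schapire. Learning probabilistic read-once formulas on product distributions. \emph{Machine Learning} 14:47--81, 1994.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{valiantmaj} L. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms} 5, 1984.
\bibitem{valiant} L. Valiant. A theory of the learnable. \emph{Communications of the ACM} 27, 1984.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proofs from Section~\ref{sec:conj}}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:conj}}\label{app:lower}

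Let $(l,r)$ attain $M$. Put $k=5l$ and $s=\lceil(1+\alpha)\ln4\rceil$, so that $(1-\eta)^s\le1/4$. By~\eqref{eq:length} and the assumption on $n$, we have $n\ge400l^2$. We first create some slack in the accuracy, at the price of a constant factor in $M$.

\paragraph{Claim 1.} There are $1\le l'\le l$ and an $\alpha$-log-Lipschitz distribution $P$ on $\{0,1\}^{l'}$ such that
\[
p:=P(1^{l'})\le\frac{(1+\alpha)^{s+1}}M,\qquad
\Bigl(1-\frac1k\Bigr)\Bigl(P(N<\rho)+\frac14P(N=\rho)\Bigr)\ge\eps.
\]

\emph{Proof of Claim 1.} If $l\le s+1$, then $M\le(1+\alpha)^{s+1}$, and we take $P$ uniform on one bit. The left side of the second inequality is then at least $\frac45\cdot\frac58\ge\eps$.

Let $l\ge s+2$. Let $P_1$ be the law of the first $l-1$ bits of $T_{l,r}$, given that the last bit is $1$. If $l\le\rho+1$, then $P_1(N\le\rho)=1$. Otherwise, the conditioning reweights layer $j$ in proportion to $l-j$. It therefore multiplies the odds of $\{N\le\rho\}$ by at least $(l-\rho)/(l-\rho-1)$, which gives
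\[
P_1(N\le\rho)\ge\frac{\eps}{1-(1-\eps)/(l-\rho)}\ge\frac{\eps}{1-1/(2l)}.
\]
In both cases $(1-1/k)P_1(N\le\rho)\ge\eps$.

Let $P$ be the marginal of $P_1$ on the first $l'=l-1-s$ bits. Given those bits, the $s$ discarded bits are all ones with probability between $\eta^s$ and $1/4$. The upper estimate gives $P_1(N\le\rho)\le P(N<\rho)+\frac14P(N=\rho)$. The lower estimate gives $1/M=T_{l,r}(1^l)\ge\eta^{s+1}p$. This proves the claim.

\medskip
Write points as $x=(v,y)$, and let $D$ draw $v\sim P$ and an independent uniform $y\in\{0,1\}^{n-l'}$. This distribution is $\alpha$-log-Lipschitz. Consider the $n-l'\ge n/2$ targets
\[
c_j(v,y)=v_1\wedge\dots\wedge v_{l'}\wedge y_j.
\]

\paragraph{Claim 2.} Every function $h$ has $\risk(h,c_j)<\eps$ for fewer than $k$ indices $j$.

\emph{Proof of Claim 2.} Fix a set $J$ of $k$ indices. If $N(v)<\rho$, then $B_\rho(v,y)$ contains $\{1^{l'}\}\times B_1(y)$. The targets have distinct restrictions to this set, so $h$ agrees on the ball with at most one of them.

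If $N(v)=\rho$, then the ball contains $(1^{l'},y)$. Let $\theta$ be the fraction of $j\in J$ with $y_j=1$. At this point $h$ disagrees with a fraction at least $\min\{\theta,1-\theta\}\ge\theta(1-\theta)$ of the targets in $J$. Also $\EE\,\theta(1-\theta)=(1-1/k)/4$. Combining the two cases with Claim 1,
\[
\frac1k\sum_{j\in J}\risk(h,c_j)\ge\Bigl(1-\frac1k\Bigr)\Bigl(P(N<\rho)+\frac14P(N=\rho)\Bigr)\ge\eps.
\]
This proves the claim.

\medskip
Now suppose that a learner succeeds with $m$ examples, and choose $j$ uniformly at random. Let $X\sim\Bin(m,p)$ count the examples with $v=1^{l'}$. Fix the unlabelled sample and the learner's random choices. As $j$ varies there are at most $2^X$ label sequences, and hence at most $2^X$ outputs. If $X\le t:=\frac12\log_2n$, then by Claim 2 the learner succeeds for at most $5l\sqrt n\le n/4$ indices. This is at most half of the targets. Consequently
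\[
\PP(X\le t)<2\delta\le1/2.
\]
Markov's inequality gives $mp\ge t/2$. Moreover $p\le1-\eta$, so
\[
2\delta>(1-p)^m\ge e^{-mp/(1-p)}\ge e^{-(1+\alpha)mp}.
\]
Since $\delta\le1/4$, it follows that $(1+\alpha)mp\ge\frac12\ln(1/\delta)$. These two bounds on $mp$, together with $p\le(1+\alpha)^{s+1}/M$, give $m\ge c_\alpha M\ln(n/\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:M}}\label{app:M}

(a) For $\alpha=1$ every tent is uniform. So $M_1=2^{l^*}$, where $l^*$ is the largest $l$ with $\PP(\Bin(l,1/2)\le\rho)\ge\eps$. This probability is nonincreasing in $l$. By the Berry--Esseen theorem it equals $\Phi((2\rho-l)/\sqrt l)+O(l^{-1/2})$, where $\Phi$ is the standard normal distribution function. Hence $l^*=2\rho+z\sqrt{2\rho}+O_\eps(1)$.

For the other two parts, note that every feasible pair $(l,r)$ satisfies
\begin{equation}\label{eq:volume}
\eps Z(l,r)\le\sum_{j\le\rho}\binom lj\alpha^j\le\alpha^{2\rho}(1+1/\alpha)^l.
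\end{equation}

(b) By~\eqref{eq:length} and Chebyshev's inequality, feasibility implies $l\le(1+\alpha)\rho+O(\sqrt\rho)$. The upper bound now follows from~\eqref{eq:volume}.

For the lower bound let $\rho\ge16$, $r=\rho-4\sqrt\rho$ and $l=\lfloor(1+\alpha)(\rho-2\sqrt\rho)\rfloor$. Put $S=\alpha^{2r}(1+1/\alpha)^l$. The $j$th term of $Z(l,r)$ is at most $S\cdot\PP(\Bin(l,\eta)=j)$, with equality for $j\ge r$. Chebyshev's inequality gives $\PP(r\le\Bin(l,\eta)\le\rho)\ge1/2$. Therefore $S/2\le Z(l,r)\le S$ and $T_{l,r}(N\le\rho)\ge1/2\ge\eps$. So $M_\alpha\ge S/2$, as required.

(c) The upper bound follows from~\eqref{eq:length} and the first inequality in~\eqref{eq:volume}. For the lower bound, Lemma~\ref{lem:tent} applied to the uniform distribution gives $M_\alpha\ge2^{l^*}$. By the maximality of $l^*$,
\[
2^{l^*+1}>\frac1\eps\sum_{j\le\rho}\binom{l^*+1}j.
\]
In particular $l^*+1>\log_2(1/\eps)$, so the right side is $\Omega_\rho\bigl(\eps^{-1}\ln^\rho(1/\eps)\bigr)$. \qed

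\end{document}
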